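# Lasso U-learning without a Nondegeneracy Assumption: Normality and Variance Estimation up to the Sharp Subsample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-learning averages Lasso predictions over subsamples of size $r$ and reports an infinitesimal jackknife standard error. Its existing theory, like the general theory of subsampled ensembles, assumes that the Hájek projection is large, in forms that can fail for the high dimensional Lasso. We prove asymptotic normality and ratio consistency of the variance estimator with no such assumption. The covariates are correlated and sub-Gaussian, the errors have a smooth density, and the coefficient vector is only bounded in $\ell_1$ norm. The results hold at all but a vanishing fraction of test points when $r\log p=o(n)$, and at every bounded test point when $r\log p=o(n^{2/3})$. The first rate is sharp, and under it $o(n)$ Lasso fits suffice. The limit is centered at the expected prediction; we show that it cannot in general be centered at the regression function.

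## 1. Introduction

An epigenetic clock predicts a person's age from methylation levels at tens of thousands of genomic sites, usually by a penalized regression fitted to far fewer subjects [11]. Before interpreting one subject's prediction, we need to know how much it would change if the clock were trained on another cohort. For the Lasso this is difficult, because the selected sites change as well.

Debiasing and related methods give inference for coefficients and linear functionals [3, 27, 28], but do not describe the variability of the Lasso prediction itself. Averaging over subsamples is known to smooth unstable selection rules [2]. For the subsampled Lasso, the limiting risk is known when $p$ is proportional to $n$ [15].

Distribution theory for subsampled ensembles rests on U-statistics [19, 25] and the infinitesimal jackknife [6, 26]. Let $\zeta_r$ be the variance of a base prediction and $\xi_{1,r}$ the variance of its conditional mean given one observation. The general results on normality [20] and on jackknife consistency [14, 21] require, for $r=o(n)$,

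$$\frac rn\cdot\frac{\zeta_r}{r\,\xi_{1,r}}\to0. \tag{1}$$

For neural network ensembles, Meng and Li [18] assume a lower bound on $\xi_{1,r}$ and use $B\gtrsim n$ subsamples. The cheap bootstrap of [23] is justified for $r=o(n^{1/4})$.

The closest work is that of Fei and Li [8], who introduced Lasso U-learning. Their main theorem asserts normality around the regression function, and consistency of the jackknife, when $r\log p/n\to0$ and $n/B\to0$. It presupposes $\liminf\xi_{1,r}>0$. Since $r\xi_{1,r}\le\zeta_r$, this is impossible when the base prediction has bounded variance, as it does for a bounded constraint radius. Without that assumption the stated conclusion is false (Example 3). The general theory does not fill the gap, because (1) can fail for $r=n^\gamma$ with any $\gamma\in(2/3,1)$ (Example 1). This range contains all the exponents used in [8].

We give a theory for the Lasso ensemble from conditions on the covariates and errors. It improves on these works in four ways:

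i) No lower bound on $\xi_{1,r}$ and no variance ratio condition is assumed. The Hájek remainder is shown to have relative variance $O(r\log p/n)$, even where the ratio in (1) diverges polynomially.

ii) The condition $r\log p/n\to0$ is shown to be sharp.

iii) The order of the variance is identified, up to an additive logarithm, with the expected overlap of two independent Lasso supports.

iv) With a split form of the jackknife, $B=o(n)$ fits are enough.

Our distributional conditions are in some respects stronger than those of [8]; Section 3 compares them. As in [19], the limit is centered at the expected prediction. As in [18], the result for large subsamples excludes a vanishing fraction of test points.

Section 2 describes the procedure and Section 3 states the results. Section 4 gives three examples that mark their limits, and Section 5 concludes. All proofs are in the Appendix.

## 2. U-learning for Prediction Inference

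Let $Z_i=(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, where

$$y=f_0(x)+\varepsilon,\qquad f_0(x)=\beta_0^0+x^T\beta^0 .$$

On a subsample $\mathcal I$ of size $r$, the Lasso solves

$$(\tilde\beta_0,\tilde\beta)\in\operatorname*{argmin}_{\beta_0\in\mathbb R,\ \|\beta\|_1\le K}\ \sum_{i\in\mathcal I}(y_i-\beta_0-x_i^T\beta)^2. \tag{2}$$

Among several solutions we take the one with the smallest $\|\beta\|_2$. The base prediction at a fixed point $x_*$ is $\tilde y_*=\tilde\beta_0+x_*^T\tilde\beta$. For $\mathcal I=\{1,\dots,r\}$, put

$$\bar f_r(x_*)=\mathrm E\tilde y_*,\quad \zeta_r=\operatorname{Var}\tilde y_*,\quad \xi_{1,r}=\operatorname{Var}\mathrm E(\tilde y_*\mid Z_1),\quad v_n^2(x_*)=r^2\xi_{1,r}.$$

**Algorithm 1** (Lasso U-learning with a split jackknife).

1. For an even $B$, draw $B$ independent uniform subsets of size $r$. Let $J_{bi}$ indicate that subset $b$ contains observation $i$.
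2. Solve (2) on each subset to obtain $\tilde y_*^b$. Let $\hat y_*^B$ be their average.
3. Compute $\widehat{\mathrm{Cov}}_i=B^{-1}\sum_b(J_{bi}-J_{\cdot i})(\tilde y_*^b-\hat y_*^B)$, where $J_{\cdot i}=B^{-1}\sum_bJ_{bi}$. Compute $\widehat{\mathrm{Cov}}{}^{(1)}_i$ and $\widehat{\mathrm{Cov}}{}^{(2)}_i$ in the same way from the first and the last $B/2$ subsets.
4. Return $\hat y_*^B$ and

$$\hat\sigma_*^2=\frac{n(n-1)}{(n-r)^2}\sum_{i=1}^n\widehat{\mathrm{Cov}}{}_i^2,\qquad \check\sigma_*^2=\frac{n(n-1)}{(n-r)^2}\Big(\sum_{i=1}^n\widehat{\mathrm{Cov}}{}^{(1)}_i\,\widehat{\mathrm{Cov}}{}^{(2)}_i\Big)_+ .$$

The prediction $\hat y_*^B$ and the estimator $\hat\sigma_*^2$ are those of [8]. The split estimator $\check\sigma_*^2$ removes the Monte Carlo bias, in the spirit of the corrections in [18, 21, 26].

## 3. Theoretical Properties

Write $\ell=\log p$. The positive constants $M,\kappa,K_0,K$ are fixed, and everything else may vary with $n$. The letters $c,C$ denote positive constants that depend only on these four. Inequalities are asserted for large $n$.

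- **(C1)** The vector $x$ has mean $\mu$ and covariance $\Sigma\succeq\kappa I$, and $\mathrm E e^{u^T(x-\mu)}\le e^{M\|u\|_2^2/2}$ for all $u$.
- **(C2)** The error is independent of $x$, and $\mathrm Ee^{t\varepsilon}\le e^{Mt^2/2}$ for all $t$. It has density $e^{-\psi}$ with $\psi\in C^2(\mathbb R)$ and $|\psi''|\le M$.
- **(C3)** $\|\beta^0\|_1\le K_0<K$, $p\ge r\to\infty$, and $\ell^7=o(r)$.
- **(C4)** The distribution $Q$ of test points is such that, for each unit vector $u$, the variable $u^T(x_*-\mu)$ has fourth moment at most $M$ and a density bounded by $M$.

Condition (C1) replaces the bounded entries and restricted eigenvalue condition of [8]. It allows unbounded covariates, but it also bounds the largest eigenvalue of $\Sigma$. Condition (C2) is stronger than a finite variance. It covers normal errors, and normal errors plus any independent, bounded, centered variable. Condition (C3) fixes the radius $K$, imposes no sparsity or signal strength, and allows $p\gg n$.

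Condition (C4) serves only to measure the exceptional set of test points. It holds for log-concave laws with mean $\mu$ whose covariance eigenvalues are bounded away from zero and infinity. The law $Q$ need not be that of $x$.

Let $U$ be the average of $\tilde y_*$ over all $\binom nr$ subsamples, and let $R$ be $U$ minus its Hájek projection. Let $\pi_j=\Pr(\tilde\beta_j\ne0)$, the population version of the selection frequencies in stability selection [17], and put

$$\Omega=1+\sum_{j=1}^p\pi_j^2 .$$

Thus $\Omega-1$ is the expected number of variables selected by both of two independent fits. The following lemma replaces the nondegeneracy assumption.

**Lemma 3.1.** Under (C1)–(C3), $v_n^2(x_*)\ge c$ for every $x_*\in\mathbb R^p$. If (C4) also holds, then

$$Q\{\eta\,\Omega\le v_n^2(x_*)\le(\Omega+\ell)/\eta\}\ge1-C\eta^{1/4}\qquad(0<\eta<1).$$

If moreover $2r\ell\le n-1$, then

$$\int n\,\mathrm ER^2\,dQ\le C\,\frac{r\ell}{n}\,\Omega .$$

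*Remark.* A single fit selects about $\sqrt r$ variables, up to logarithms, and may be far from linear in the data. However, two subsamples share only a fraction of about $r/n$ of their observations. We show that sharing a fraction $1/\ell$ leaves the expected overlap of two supports at $O(\Omega)$. The same quantity $\Omega$ bounds the variance of the projection from below.

Let $B_0=\sqrt{nr\ell}+n\sqrt{\ell/r}$. Under (C3), $B_0=o(n)$ whenever $r\ell=o(n)$.

**Theorem 3.2.** Assume (C1)–(C3), and consider the conclusions

i) $\sqrt n\,\{\hat y_*^B-\bar f_r(x_*)\}/v_n(x_*)\xrightarrow{d}N(0,1)$;

ii) $n\check\sigma_*^2/v_n^2(x_*)\xrightarrow{p}1$;

iii) $n\hat\sigma_*^2/v_n^2(x_*)\xrightarrow{p}1$.

**(a)** Suppose (C4) holds, $r\ell/n\to0$ and $B/B_0\to\infty$. There are nonrandom sets $\mathcal A_n$ with $Q(\mathcal A_n)\to1$ such that i) and ii) hold along every sequence $x_*\in\mathcal A_n$. If $n\sqrt{r\ell}/B\to0$, the sets can be chosen so that iii) holds too.

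**(b)** Suppose $r\ell=o(n^{2/3})$ and $nr/B\to0$. Then i)–iii) hold along every sequence with $\|x_*-\mu\|_\infty\le M$.

The theorem yields intervals whose coverage is conditional on the test point.

**Corollary 3.3.** In either setting of Theorem 3.2, the interval $\hat y_*^B\pm z_{1-\alpha/2}\check\sigma_*$ covers $\bar f_r(x_*)$ with probability tending to $1-\alpha$. Its coverage of $f_0(x_*)$ tends to $1-\alpha$ if and only if $\sqrt n\{\bar f_r(x_*)-f_0(x_*)\}/v_n\to0$.

## 4. Analytical Examples

In all three examples, (C3) holds, $\varepsilon\sim N(0,1)$, and $Q$ is the law of $x$. The claims are proved in Appendix B.

**Example 1 (The general criterion fails).** Let $x\sim N(0,I_p)$ and $\beta^0=0$. Whenever $p/2\le\|x_*\|_2^2\le2p$,

$$\xi_{1,r}\le \frac{C\ell}{r^2},\qquad \frac rn\cdot\frac{\zeta_r}{r\xi_{1,r}}\ge c\,\frac{(r/\ell)^{3/2}}{n}.$$

If $r=n^\gamma$ with $2/3<\gamma<1$ and $p$ is polynomial in $n$, the ratio in (1) diverges. Theorem 3.2(a) still applies.

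**Example 2 (The subsample rate is sharp).** In Example 1, let $p=r$, $B/B_0\to\infty$ and $r\ell/n\to c_*\in(0,1/2)$. However small $c_*$ is, there are sets of $Q$-probability tending to one such that conclusion i) fails along every sequence drawn from them.

**Example 3 (The center cannot be $f_0$).** Let $x$ be uniform on $[-1,1]^p$ and $\beta^0=(r^{-1/2},0,\dots,0)^T$, and suppose $r\ell/n\to0$. Then

$$\sqrt n\,|\bar f_r(x_*)-f_0(x_*)|/v_n(x_*)\to\infty\quad\text{in }Q\text{-probability}.$$

So in the setting of Theorem 3.2(a), the coverage of $f_0(x_*)$ tends to zero at most test points. This happens with bounded independent covariates and one nonzero coefficient.

*Remark.* When $p/n\to\infty$, no other method gives shrinking intervals for $f_0(x_*)$ over the whole $\ell_1$ ball. This follows from a standard two-point argument; compare [3]. Take the design of Example 3 and $x_*\in[-1,1]^p$ with $\|x_*\|_2^2\ge p/4$. The coefficient vectors $0$ and $K_0x_*/p$ give data laws whose Kullback–Leibler divergence is at most $nK_0^2/(6p)\to0$. Their values of $f_0(x_*)$ differ by at least $K_0/4$. An interval valid under both contains both values with probability at least $1-2\alpha-o(1)$.

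## 5. Conclusions

Subsampling makes the high dimensional Lasso prediction asymptotically linear at most test points once $r\log p=o(n)$, and this rate cannot be improved. No sparsity or nondegeneracy assumption is needed, and the variance can be estimated from fewer than $n$ fits. The resulting intervals measure the sampling variability of a prediction, but not its shrinkage bias.

We have not determined whether the exceptional set in Theorem 3.2(a) can be removed, or whether (C2) can be weakened to a moment condition. The proof uses the geometry of the $\ell_1$ ball, so it does not cover the neural network ensembles of [8].

## Appendix A. Proofs of Lemma 3.1, Theorem 3.2 and Corollary 3.3

Several ingredients have precedents. The risk bound in Lemma A.1 follows [5], and the link between model size and face dimension is from [24]. The expansion in Lemma A.5 is a constrained version of approximate leave-one-out [22]. Its error is controlled through coordinates close to changing status, as in [1, 16]. Lemma A.4 adapts the entropy proof of the level-one inequality [12], and Lemma A.6 uses a Chapman–Robbins argument [4]. We prove all the versions that we use.

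By translation, assume $\mu=0$ and $\beta_0^0=0$. Let $w=(1,x^T)^T$ and $w_*=(1,x_*^T)^T$, with coordinates $0,\dots,p$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

A *sample* $S$ has $r-1$ or $r$ observations, design matrix $W$ with rows $w_i^T$, response $Y$, and fit $\theta=(\tilde\beta_0,\tilde\beta)$. With $\theta^0=(0,\beta^0)$, define

$$\Delta=\theta-\theta^0,\quad \hat\Sigma=\frac{W^TW}r,\quad g=\frac{W^T(Y-W\theta)}r,\quad\lambda=\|g\|_\infty,\quad A=\{j\ge1:\theta_j\neq0\}.$$

The *margin* $t_j=|\theta_j|+\lambda-|g_j|$ measures how close variable $j\ge1$ is to entering or leaving $A$. Primes refer to a second sample $S'$.

Optimality means that

$$g^T(\vartheta-\theta)\le0\quad\text{for all feasible }\vartheta. \tag{3}$$

Hence $g_0=0$ and $g^T\theta=\lambda K$. If $\lambda>0$, then $\|\tilde\beta\|_1=K$ and $g_j=\lambda\operatorname{sign}\theta_j$ on $A$. Also $|\Delta_0|\le|\bar\varepsilon|+2K\|\bar x\|_\infty$, so each fixed moment of $\|\Delta\|_1$ is bounded.

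Set $s=\lceil C_1\sqrt{r\ell}\rceil$, with $C_1$ chosen in the next proof, and $a=(r\ell)^{-1/2}$. For a vector $u$, let $|u|_s=\max_{|T|\le3s}\|u_T\|$.

**Lemma A.1.** With probability at least $1-p^{-100}$, the sample is *regular*, meaning that:

- (R1) $\max_i(|\varepsilon_i|+\|w_i\|_\infty)\le C\sqrt\ell$;
- (R2) all principal submatrices of $\hat\Sigma$ of order at most $6s$ have eigenvalues in $[c,C]$;
- (R3) $\|\Delta\|^2\le C\sqrt{\ell/r}$;
- (R4) $\lambda>0$ and $c\sqrt{r/\ell}\le|A|\le s$.

*Proof.* The score $\psi'(\varepsilon)$ is sub-Gaussian, because

$$1=\int e^{-\psi(u-t)}du\ge\mathrm E\exp\{t\psi'(\varepsilon)-Mt^2/2\}. \tag{4}$$

Sub-Gaussian tails and Bernstein's inequality give, outside an event of probability $p^{-101}$, both (R1) and

$$\|W^T\varepsilon\|_\infty+\|W^T\psi'(\varepsilon)\|_\infty+r\max_{j,k}|\hat\Sigma_{jk}-\mathrm E\hat\Sigma_{jk}|\le C\sqrt{r\ell}. \tag{5}$$

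In the rest of this proof, as in (5), $\varepsilon$ is the error vector. For (R2), apply Bernstein's inequality on $1/4$-nets of all coordinate spheres of dimension $6s$. These nets have $e^{O(s\ell)}=e^{o(r)}$ points, so (R2) fails with probability at most $e^{-cr}$.

Under (5), $\|\Delta\|_1\le2K+1$. Then (3) gives $\|W\Delta\|^2\le\varepsilon^TW\Delta\le C\sqrt{r\ell}$. Replacing $\hat\Sigma$ by its mean, using (5), proves (R3).

For (R4), fix $W$. The vector $u(\varepsilon)=W\Delta$ is the projection of $\varepsilon$ on the polyhedron $\mathcal P=\{W(\vartheta-\theta^0):\vartheta\text{ feasible}\}$. Projections are monotone, so $\varepsilon\mapsto\varepsilon+u(\varepsilon)$ is injective.

Up to a null set, the space splits into finitely many open sets, each the sum of the relative interiors of a face and of its normal cone. On each set, $u$ is the projection on the affine hull of the face. Moreover, the face is the set of maximizers of $\langle\varepsilon-u,\cdot\rangle$ over $\mathcal P$. If $\nu$ denotes its dimension, the Jacobian of $\varepsilon+u(\varepsilon)$ is $2^\nu$. A change of variables gives

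$$\mathrm E\Big[2^\nu\exp\Big\{-\sum_i\big(\psi(\varepsilon_i+u_i)-\psi(\varepsilon_i)\big)\Big\}\Big]\le1 .$$

Under (5), the sum is at most $\psi'(\varepsilon)^TW\Delta+M\|W\Delta\|^2/2\le C\sqrt{r\ell}$. So for large $C_1$, the probability that (5) holds and $\nu\ge s$ is at most $e^{-\sqrt{r\ell}}$.

Now suppose $\nu<s$ and (R2) holds. If $\lambda=0$, the face is all of $\mathcal P$, which has dimension at least $s$. Hence $\lambda>0$. The face then contains a translate of the union of the lines $K\operatorname{sign}(\theta_j)W_{\cdot j}+\mathbb R\mathbf 1$, $j\in A$. By (R2), $\nu\ge\min(|A|,s)$, so $|A|<s$. Finally, $K=\|\tilde\beta\|_1\le K_0+\sqrt{|A|}\,\|\Delta\|$ and (R3) give the lower bound on $|A|$. ∎

By the Cauchy–Schwarz inequality, irregular samples contribute negligibly to all the moments below. In particular,

$$\mathrm E\|\Delta\|^4\le C\ell/r,\qquad \mathrm E|A|^2\le Cs^2. \tag{6}$$

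We next compare nearby samples. Fix $0\le m\le r/\ell$ and $J\subset\{1,\dots,p\}$ with $|J|\in\{1,2\}$. For $h$ supported on $J$, let $S^h$ be obtained from $S$ by adding $w_i^Th$ to $\varepsilon_i$, and hence to $y_i$, for every $i>m$. Let $E_1$ be the event that $\sum_{i\le m}x_{ij}^2\le Cr/\ell$ for $j\in J$. It is unaffected by these shifts and has probability at least $1-p^{-100}$.

**Lemma A.2.** Let $S,S'$ be regular, and let $d=\theta'-\theta$.

(a) Suppose $S'$ arises by adding or replacing one observation. Then $\|d\|\le\delta_1$, and $t_j'\le\delta_1$ for all $j\in A\setminus A'$, where $\delta_1=C\sqrt s\,\ell/r=o(a)$.

(b) Suppose $S'=S^h$ and $E_1$ holds. Then, with nonrandom $o(1)$ terms,

$$c\|h-d\|^2\le h^T(g'-g)+o(1)\|h\|^2,\qquad|\lambda'-\lambda|\le o(1)\|h\|. \tag{7}$$

*Proof.* Write $g'-g=u-\hat\Sigma'd$, where $u=W'^T(Y'-W'\theta)/r-g$. By (3), $d^T(g'-g)\ge0$, so (R2) gives

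$$\|d\|+|g'-g|_s\le C|u|_s .$$

For each $j\in A$ we have $\lambda-\lambda'\le|g_j'-g_j|$, and the symmetric bound holds on $A'$. By (R4),

$$|\lambda'-\lambda|\le C(\ell/r)^{1/4}|u|_s .$$

In case (a), (R1) gives $\|u\|_\infty\le C\ell/r$. For $j\in A\setminus A'$ we have $t_j'\le|\lambda'-\lambda|+|g_j'-g_j|$. Also $\delta_1/a\le C(\ell^7/r)^{1/4}\to0$.

In case (b), $u=\hat\Sigma h-\eta$ with $\eta=r^{-1}\sum_{i\le m}w_iw_i^Th$. The Cauchy–Schwarz inequality, (R2) and $E_1$ give $|\eta|_s\le C\ell^{-1/2}\|h\|$. Thus $|u|_s\le C\|h\|$, and

$$h^T(g'-g)\ge(h-d)^T(g'-g)=(h-d)^T\{\hat\Sigma(h-d)-\eta\}\ge c\|h-d\|^2-C\ell^{-1/2}\|h\|^2 .\qquad∎$$

The next lemma says that a variable is rarely marginal, *relative to its own selection probability*.

**Lemma A.3.** There is $c_0>0$ with the following property. Let $0<\delta\le c_0a$, and let the event $F$ depend only on the first $m$ observations of $S$ and on variables independent of $S$. Then

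$$\Pr\Big(F,\ S\text{ regular},\ \max_{j\in J}t_j\le\delta\Big)\le(C\delta/a)^{|J|}\Pr(F,\ J\subset A)+Cp^{-100}.$$

*Proof.* Changing the sign of a covariate preserves the assumptions. After splitting according to the signs of $g_j$, $j\in J$, it suffices to treat

$$E=E_1\cap\{S\text{ regular},\ \ 0\le\theta_j\le\delta\text{ and }g_j\ge\lambda-\delta\text{ for }j\in J\}.$$

We need two consequences of (7).

First, let $S\in E$ and $h\in[a,2a]^J$, and let $S^h$ be regular. Then $g_j'-g_j\le\lambda'-\lambda+\delta$ on $J$, so $c\|h-d\|^2\le4a\delta+o(a^2)$. For small $c_0$ this gives $d_j>0$ on $J$. Hence all of $J$ is selected in $S^h$.

Second, let $S$ and $S^h$ both lie in $E$, for any $h$ supported on $J$. Then $|g_j'-g_j|\le|\lambda'-\lambda|+\delta$ and $|d_j|\le\delta$ on $J$. So $\|h\|^2\le C\delta^2+C\delta\|h\|+o(1)\|h\|^2$, and hence $\|h\|\le C\delta$.

Outside an event of probability $p^{-100}$, we have $|\sum_{i>m}x_{ij}\psi'(\varepsilon_i)|\le C\sqrt{r\ell}$ for $j\in J$. For such $S\in E$ and $h\in[a,2a]^J$, passing from $S$ to $S^h$ lowers the log density of the errors by at most $Ca\sqrt{r\ell}+Cra^2\le C$. The shift does not affect $F$. Translating the errors and using the first consequence, we obtain

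$$\Pr(F,\ S\in E)\le C\Pr(F,\ J\subset A,\ S^{-h}\in E)+Cp^{-100}.$$

Average this over $h\in[a,2a]^J$. By the second consequence, the set $\{h:S^{-h}\in E\}$ has diameter at most $C\delta$. It therefore fills at most a fraction $(C\delta/a)^{|J|}$ of the cube. ∎

**Lemma A.4.** Let $S=(Z_1,\dots,Z_{r-1})$, $\mathcal F_m=\sigma(Z_1,\dots,Z_m)$ and $m_0=\lfloor r/\ell\rfloor$. For every $j\ge1$,

$$\mathrm E\big[\Pr(j\in A\mid\mathcal F_{m_0})^2\big]\le C\pi_j^2+Cp^{-20}.$$

*Proof.* Let $\tau=p^{-10}$, $f=\tau+1\{j\in A\}$ and $\Pi_m=\mathrm E(f\mid\mathcal F_m)$. Fix $1\le m\le m_0$ and put $F=\{\Pi_m>2\Pi_{m-1}\}$. Let $S'$ be $S$ with $Z_m$ replaced by an independent copy. Lemma A.2(a), and Lemma A.3 applied to $S'$, give

$$\Pr(F,\ j\in A)\le2\Pr(F,\ j\in A')+Cp^{-100}.$$

Since $\mathrm E\{f(S')\mid\mathcal F_m\}=\Pi_{m-1}$, it follows that

$$0\le\mathrm E\,1_F(\Pi_m-2\Pi_{m-1})\le-\tau\Pr(F)+Cp^{-100}.$$

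Thus $\Pr(F)\le Cp^{-90}$. The same comparison with $S'=(Z_1,\dots,Z_r)$ and the sure event gives $\Pi_0\le2\pi_j+2\tau$.

Given $\mathcal F_{m-1}$, the function $f/\Pi_{m-1}$ is a symmetric probability density with respect to the law of the remaining observations. There are at least $r/2$ of these. The density is at most $2/\tau$, and its marginal for $Z_m$ is $X=\Pi_m/\Pi_{m-1}$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore

$$\mathrm E(X\log X-X+1\mid\mathcal F_{m-1})\le(2/r)\log(2/\tau)\le C\ell/r.$$

Outside $F$ we have $X\le2$, and then $(X-1)^2\le4(X\log X-X+1)$. Consequently,

$$\mathrm E\Pi_m^2-\mathrm E\Pi_{m-1}^2=\mathrm E(\Pi_m-\Pi_{m-1})^2\le(C\ell/r)\,\mathrm E\Pi_{m-1}^2+Cp^{-90}.$$

Iterating $m_0\le r/\ell$ times proves the lemma. ∎

Now let $S=(Z_1,\dots,Z_{r-1})$, $S'=(Z_1,\dots,Z_r)$ and $D=r(\theta'-\theta)$. Write $w=w_r$ and $\varepsilon=\varepsilon_r$. Let $z_j=\operatorname{sign}\theta_j$ on $A$, and $z_j=0$ elsewhere.

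For regular $S$, let $\mathcal V$ be the space of vectors supported on $A\cup\{0\}$ and orthogonal to $z$. Let $H$ be the inverse of the compression of $\hat\Sigma$ to $\mathcal V$, extended by zero on $\mathcal V^\perp$. For irregular $S$, put $H=0$. By (R2),

$$0\preceq H\preceq C\operatorname{diag}(1_{A\cup\{0\}}). \tag{8}$$

The Frobenius norm is monotone on positive semidefinite matrices, so Lemma A.4 gives

$$\|\mathrm EH\|^2\le\mathrm E\|\mathrm E(H\mid\mathcal F_{m_0})\|^2\le C\Omega. \tag{9}$$

**Lemma A.5.** $\mathrm E\|D-Hw\varepsilon\|^2\le C\ell$.

*Proof.* We may restrict to the event that both samples are regular. Put $e=\varepsilon-w^T\Delta$ and

$$\tilde\theta=\theta+Hwe/r,\qquad\tilde g=g+(I-\hat\Sigma H)we/r .$$

Then $z^T\tilde\theta=K$. Since $(I-\hat\Sigma H)w$ is orthogonal to $\mathcal V$, there is a scalar $\tilde\lambda$ with $\tilde g=\tilde\lambda z$ on $A\cup\{0\}$. Define the violations of optimality by

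$$\gamma_j=(-z_j\tilde\theta_j)_+\ \ (j\in A),\qquad\gamma_j=(|\tilde g_j|-\tilde\lambda)_+\ \ (j\notin A\cup\{0\}),\qquad N=\sum_{j\in A}\gamma_j .$$

Obtain $\check\theta$ from $\tilde\theta$ by setting to zero the coordinates with $z_j\tilde\theta_j<0$. Put $\check\lambda=\tilde\lambda_+$, and obtain $\check g$ by clipping $\tilde g$ to $[-\check\lambda,\check\lambda]$. Then

$$\|\check\theta-\tilde\theta\|\le\|\gamma\|,\qquad\|\check g-\tilde g\|\le\sqrt2\,\|\gamma\|.$$

For the second bound when $\tilde\lambda<0$, note that $|\tilde\lambda|\le\gamma_j$ for all the $p-|A|\ge|A|$ unselected variables.

Let $v=\theta'-\check\theta$ and $u=\check g-g'$. We have $\sum_{j\ge1}|\check\theta_j|=K+N$, $\check g^T\check\theta=\check\lambda(K+N)$ and $g'^T\theta'=\lambda'K$. Hölder's inequality for the two cross terms gives

$$v^Tu\le(\lambda'-\check\lambda)N\le C(\ell/r)^{1/4}N\,|u|_s. \tag{10}$$

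The last step uses (R4) and the bound $\lambda'-\check\lambda\le|u_j|$ for $j\in A'$.

Next, $g'=g+we/r-\hat\Sigma'(\theta'-\theta)$ and $\hat\Sigma'=\hat\Sigma+ww^T/r$, so

$$\tilde g-g'=\hat\Sigma'(\theta'-\tilde\theta)+w\,(w^THw)e/r^2 .$$

By (R1), $|w|_s\le C\sqrt r$. Hence $|u-\hat\Sigma'v|_s\le C\Lambda$, where

$$\Lambda=\|\gamma\|+r^{-3/2}|e|\,w^THw+(\ell/r)^{1/4}N .$$

With (10) and (R2), this gives $c\|v\|^2\le C\Lambda(\|v\|+\Lambda)$. Thus $\|D-Hwe\|\le Cr\Lambda$.

To bound $\Lambda$, condition only on a regular $S$. The rows of $H$ and of $I-\hat\Sigma H$ have bounded norms, and $e$ has bounded sub-Gaussian norm. Also $|\tilde\lambda-\lambda|=|\tilde g_k-g_k|$ for any $k\in A$. Therefore $r\gamma_j\le(X_j-rt_j)_+$ for variables with $\Pr(X_j>t\mid S)\le Ce^{-ct}$.

After decreasing $c$, we get $r^2\mathrm E(\gamma_j^2\mid S)\le Ce^{-2crt_j}$. Put $G=1\{S\text{ regular}\}\sum_je^{-crt_j}$. Summation and Minkowski's inequality give

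$$r^2\mathrm E(\|\gamma\|^2\mid S)\le CG,\qquad r^2\mathrm E(N^2\mid S)\le CG^2 .$$

Integrate Lemma A.3, with $m=0$, against $cre^{-cr\delta}d\delta$. The range $\delta>c_0a$ contributes at most $p^{-100}$, because $ra=\sqrt{r/\ell}\gg\ell$. Hence

$$\mathrm E\big[1\{S\text{ regular}\}\,e^{-cr\max_Jt_j}\big]\le C(\ell/r)^{|J|/2}\Pr(J\subset A)+Cp^{-100}.$$

Summing over singletons and pairs, and using (6), yields $\mathrm EG\le C\ell$ and $\mathrm EG^2\le C\ell^2$.

Finally, diagonalizing $H$ shows that $w^THw$ and $\|Hw\|^2$ have conditional $L^4$ norms at most $Cs$. Therefore

$$r^2\,\mathrm E[1\{S\text{ regular}\}\Lambda^2]\le C\{\ell+s^2/r+\ell^2\sqrt{\ell/r}\}\le C\ell .$$

By (R3), we also have $\mathrm E\|Hw(e-\varepsilon)\|^2\le Cs\sqrt{\ell/r}\le C\ell$. ∎

Let $\phi(Z_r)=\mathrm E(D\mid Z_r)-\mathrm ED$ and $\Xi=\mathrm E\|\phi\|^2$. Since $\theta$ does not depend on $Z_r$, we have $v_n^2(x_*)=\mathrm E(w_*^T\phi)^2$.

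**Lemma A.6.** For every $x_*$, $v_n^2(x_*)\ge c$. Moreover, $c\,\Omega\le\Xi\le C(\Omega+\ell)$.

*Proof.* The upper bound follows from Lemma A.5 and (9). For the lower bounds, let $S$ have size $r$ in this proof. Let $S'$ be obtained by adding $tw_{ij}$ to every $y_i$, where $0\le j\le p$ and $0<t\le r^{-1/2}$.

The law of $S'$ has likelihood ratio $\mathcal L=\prod_i\mathcal L_i$, with $\mathcal L_i=\exp\{\psi(\varepsilon_i)-\psi(\varepsilon_i-tw_{ij})\}$. By (C2) and (4),

$$\chi:=\operatorname{Var}\mathcal L_i\le\mathrm Ee^{3Mt^2w_{ij}^2}-1\le Ct^2,\qquad\mathrm E\mathcal L^2\le C. \tag{11}$$

The variable $\mathcal L-1-\sum_i(\mathcal L_i-1)$ has mean zero and variance $(1+\chi)^r-1-r\chi\le Cr^2t^4$. So every symmetric square integrable statistic $T$ satisfies

$$\mathrm ET(S')-\mathrm ET(S)\le Crt\,\{\operatorname{Var}\mathrm E(T\mid Z_1)\}^{1/2}+Crt^2(\operatorname{Var}T)^{1/2}. \tag{12}$$

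Take $j=0$ and $T=w_*^T\theta$. The intercept is unconstrained, so the left side equals $t$. Letting $t\to0$ gives $v_n^2\ge c$. In particular, $\mathrm E\phi_0^2\ge c$.

Now take $j\ge1$, $T=\theta_j$ and $t=p^{-10}$, and suppose both samples are regular. If $\theta_j>0$ or $\theta_j'<0$, then $g_j'-g_j\le|\lambda'-\lambda|$. In that case (7), with $m=0$, gives $\theta_j'-\theta_j\ge t/2$. In the remaining case, $\theta_j'\ge0\ge\theta_j$.

By (11), $S'$ is irregular with probability at most $Cp^{-50}$. Hence the left side of (12) is at least $(t/2)\Pr(\theta_j>0)-Cp^{-50}$. Repeating the argument with the sign of covariate $j$ reversed gives

$$\pi_j\le C(\mathrm E\phi_j^2)^{1/2}+Cp^{-9}.$$

Squaring and summing over $j$ completes the proof. ∎

### Proof of Lemma 3.1

For a unit vector $u=(u_0,u_{1:p})$ and $0<\eta\le1/4$,

$$Q(|u^Tw_*|\le\eta)\le C\sqrt\eta. \tag{13}$$

If $\|u_{1:p}\|\ge\sqrt\eta$, this follows from the density bound in (C4). Otherwise the event forces $|u_{1:p}^Tx_*|\ge1/2$, and the moment bound applies.

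By the spectral theorem, $v_n^2/\Xi$ is a convex combination of terms $(u^Tw_*)^2$ with unit vectors $u$. If it is at most $\eta$, then at least half the weight lies on terms that are at most $2\eta$. Markov's inequality and (13) give

$$Q(v_n^2\le\eta\,\Xi)\le C\eta^{1/4}. \tag{14}$$

Together with $\int v_n^2dQ\le C\Xi$ and Lemma A.6, this proves the statements about $v_n$.

For the remainder, return to the samples $S,S'$ that define $D$. Write $X=\sum_{T\subset\{1,\dots,r\}}X_T$ for the Hoeffding decomposition [7, 9] of a function of $Z_1,\dots,Z_r$. Put $\rho=r/(n-1)$ and

$$V_k=\sum_{|T|=k}\mathrm E(w_*^T\theta_T')^2,\qquad\mathcal R(x_*)=\sum_{k\ge2}k\rho^kV_k .$$

Let $U_{-i}$ and $R_{-i}$ be the versions of $U$ and $R$ computed without $Z_i$. Then $R$ is the average of the $R_{-i}$. With $(r)_k$ denoting the falling factorial, orthogonality gives

$$\mathrm ER^2=\sum_{k\ge2}\frac{(r)_k}{(n)_k}V_k\le\mathcal R,\qquad \mathrm E\sum_i(R-R_{-i})^2=\sum_{k\ge2}\frac{k\,(r)_k}{(n-1)_k}V_k\le\mathcal R. \tag{15}$$

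Define the seminorm

$$\|X\|_\rho^2=\sum_{T\not\subset\{r\}}\rho^{|T\setminus\{r\}|}\,\mathrm E\|X_T\|^2\le\rho\,\mathrm E\|X\|^2 .$$

We have $D_T=r\theta_T'$ whenever $r\in T$, and a fraction $k/r$ of the sets of size $k$ contain $r$. Hence

$$(n-1)\,\mathcal R(x_*)\le\|w_*^TD\|_\rho^2. \tag{16}$$

Integrate over $Q$ and apply Lemma A.5. As $w\varepsilon$ is centered and independent of $H$,

$$(n-1)\int\mathcal R\,dQ\le C\|D\|_\rho^2\le C\rho\ell+C\sum_{T\ne\emptyset}\rho^{|T|}\mathrm E\|H_T\|^2 .$$

Let $\rho_0=1/(2\ell)\ge\rho$. Let $I$ contain each of $1,\dots,r-1$ independently with probability $\rho_0$. The last sum is at most

$$\frac\rho{\rho_0}\sum_T\rho_0^{|T|}\mathrm E\|H_T\|^2=\frac\rho{\rho_0}\,\mathrm E\|\mathrm E(H\mid I,Z_I)\|^2\le\frac\rho{\rho_0}\Big\{\mathrm E\|\mathrm E(H\mid\mathcal F_{m_0})\|^2+Cs\Pr(|I|>r/\ell)\Big\}.$$

Here we used the symmetry of $H$ in the observations, Jensen's inequality and (8). The probability is at most $e^{-r/(6\ell)}$, so (9) gives

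$$\int n\mathcal R\,dQ\le C\,\frac{r\ell}n\,\Omega. \tag{17}$$

By (15), this proves the lemma. ∎

### Proof of Theorem 3.2

Let $\varphi_i=w_*^T\phi(Z_i)$ and $L=n^{-1}\sum_i\varphi_i$. Then $U=\bar f_r(x_*)+L+R$ and $\mathrm E\varphi_i^2=v_n^2$. The proof has three steps.

**Step 1. Normality of the projection.** When both samples are regular, Lemma A.2(a) gives $\|D\|\le C\sqrt s\,\ell\le C\sqrt r$ and $\|D\|_1\le Cs\ell$. Taking conditional expectations,

$$\|\phi\|\le C\sqrt r+X,\qquad\|\phi\|_1\le Cs\ell+X,$$

where $X\ge0$ accounts for irregular samples and $\mathrm EX^4\le1$. Split according to which term is larger and use Lemma A.6. This gives

$$\mathrm E\|\phi\|^4\le Cr\,\Xi,\qquad\text{and}\qquad\mathrm E\varphi_1^4\le Cr\ell^3v_n^2\ \ \text{if }\|x_*\|_\infty\le M .$$

We claim that

$$\mathrm E\varphi_1^4/(nv_n^4)\to0. \tag{18}$$

In case (a), the ratio is $O(r/n)$ in $Q$-probability, by (C4) and (14). In case (b), it is at most $Cr\ell^3/n\le C(r\ell)^{3/2}/n$.

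In case (a) we will use finitely many nonrandom functions of $x_*$ that tend to zero in $Q$-probability. We take $\mathcal A_n$ to be the set where all of them are at most $\eta_n$, with $\eta_n\to0$ slowly enough that $Q(\mathcal A_n)\to1$. So we may argue along a fixed sequence $x_*$ in both cases.

By (18) and Lyapunov's theorem, $\sqrt nL/v_n\xrightarrow{d}N(0,1)$. By Chebyshev's inequality, $n^{-1}\sum_i(\varphi_i-L)^2/v_n^2\xrightarrow{p}1$.

**Step 2. Normality of the ensemble.** We first show that

$$n\mathcal R/v_n^2\to0. \tag{19}$$

In case (a), this follows from (14), (17) and Lemma A.6. In case (b), the vector $D-Hw\varepsilon$ has at most $2s+1$ nonzero entries on regular samples, and $\|Hw_*\|^2\le Cs$. Lemma A.5 then gives $\mathrm E(w_*^TD)^2\le Cs\ell$. By (16), $n\mathcal R\le C\rho s\ell\le C(r\ell)^{3/2}/n\to0$.

Let $\mu_4=\mathrm E\{\tilde y_*-f_0(x_*)\}^4$. In case (a), $\int\mu_4\,dQ\le C\ell/r$ by (6). In case (b), $\mu_4\le C$. The assumptions on $B$ therefore give

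$$\frac{(n+r\sqrt n)\,\mu_4^{1/2}}{B}\to0,\qquad\frac{nr\,\mu_4^{1/2}}{B^2}\to0. \tag{20}$$

Under the assumption made for iii), they also give $nr\mu_4^{1/2}/B\to0$.

Now $\mathrm E(\hat y_*^B-U)^2\le\mu_4^{1/2}/B=o(1/n)$ and $v_n\ge c$. Conclusion i) follows from (15), (19) and Step 1.

**Step 3. Variance estimation.** Let $\mathrm E_*$ denote expectation given the data. Put $u_b=(J_{bi}-r/n)_{i\le n}$, $q_b=\tilde y_*^b-U$ and $\mathbf c=\mathrm E_*(u_1q_1)$. Conditioning on $J_{1i}=0$ shows that

$$\mathbf c_i=\Big(1-\frac rn\Big)(U-U_{-i})=\Big(1-\frac rn\Big)\Big\{\frac{\varphi_i-L}{n-1}+R-R_{-i}\Big\}.$$

By Step 1, (15) and (19), $n\|\mathbf c\|^2/v_n^2\xrightarrow{p}1$.

With bars denoting averages over subsets, write

$$\widehat{\mathrm{Cov}}=\mathbf a+\mathbf e,\qquad\mathbf a=\mathbf c-\bar u\,\bar q,\qquad\mathbf e=\overline{uq}-\mathbf c .$$

Define $\mathbf a_k,\mathbf e_k$ in the same way for half $k=1,2$. Since $\|u_b\|^2\le r$, (20) gives $\|\bar u\,\bar q\|^2=O_p(r\mu_4^{1/2}/B^2)=o_p(1/n)$. Also $\mathrm E\|\mathbf e\|^2\le r\mu_4^{1/2}/B$. The factor $n(n-1)/(n-r)^2$ tends to one, so iii) follows.

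For ii), let $\Gamma=\mathrm E_*(q_1^2u_1u_1^T)$. The inner product $u_1^Tu_2$ is a centered hypergeometric variable. By [10, Theorem 4], its fourth moment is at most that of the corresponding centered binomial, and hence at most $3(1+r^2/n)^2$. The Cauchy–Schwarz inequality gives

$$\mathrm E\|\Gamma\|^2=\mathrm E\{q_1^2q_2^2(u_1^Tu_2)^2\}\le C(1+r^2/n)\,\mu_4 .$$

So $\|\Gamma\|/B=o_p(1/n)$ by (20).

Given the data, the halves are independent, and $\mathbf e_k$ is centered with covariance at most $2\Gamma/B$. Therefore

$$\mathbf e_1^T\mathbf e_2=O_p(\|\Gamma\|/B),\qquad\mathbf a_1^T\mathbf e_2=O_p\big(\|\mathbf a_1\|\sqrt{\|\Gamma\|/B}\big),$$

and likewise for $\mathbf a_2^T\mathbf e_1$. All three terms are $o_p(v_n^2/n)$, while $\mathbf a_1^T\mathbf a_2=(v_n^2/n)\{1+o_p(1)\}$. This proves ii). ∎

### Proof of Corollary 3.3

The first claim follows from i), ii) and Slutsky's theorem. Let $b_n=\sqrt n\{\bar f_r(x_*)-f_0(x_*)\}/v_n$. The coverage of $f_0(x_*)$ is $\Pr\{|N(0,1)+b_n|\le z_{1-\alpha/2}\}+o(1)$. The leading term equals $1-\alpha$ at $b_n=0$ and decreases strictly to zero in $|b_n|$. ∎

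## Appendix B. Proofs for the Examples

**Example 1.** The model and the fit are equivariant under permutations and sign changes of the covariates. So every Hoeffding component of the fit has a diagonal covariance matrix whose entries $1,\dots,p$ are equal. For $p/2\le\|x_*\|^2\le2p$, the quantities $v_n^2$, $\zeta_r$ and $\mathcal R$ are therefore within a factor 2 of their $Q$-averages. The average of $v_n^2$ is $\Xi$.

By (6), $\pi_j\le Cs/p$. Thus $\Omega\le1+Cs^2/p\le C\ell$, and Lemma A.6 gives $v_n^2\le C\ell$. Also $\mathrm E\tilde\beta=0$, and $\|\tilde\beta\|^2\ge K^2/s$ on regular samples. Hence $\zeta_r\ge c/s$, and both claims follow. ∎

**Example 2.** Take $x_*$ with $p/2\le\|x_*\|^2\le2p$ that satisfies (18). By Step 1, which needs only $r=o(n)$, such points form sets of $Q$-probability tending to one. The Monte Carlo error is negligible, since $n\zeta_r/B\le Cn\sqrt{\ell/r}/B\to0$. So it suffices to study $T_n=\sqrt n\{U-\bar f_r(x_*)\}/v_n$. By (15), (17) and the preceding proof, $T_n$ is bounded in $L^2$.

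We find a cubic statistic that remains correlated with $T_n$. Let

$$\Psi_j^{(k)}=\sum_{i_1<i_2<i_3\le k}\ \prod_{l=1}^3x_{i_lj}\varepsilon_{i_l},\qquad\Psi=\frac{\sum_jx_{*j}\Psi_j^{(n)}}{\|x_*\|\binom n3^{1/2}} .$$

Then $\mathrm E\Psi=0$, $\mathrm E\Psi^2=1$ and $\mathrm E(\Psi L)=0$. Given the errors, $\Psi$ is a cubic polynomial in Gaussian variables. Its conditional fourth moment is thus at most $9^3$ times the square of its conditional second moment [13, Theorem 5.10]. Hence $\mathrm E\Psi^4\le C$.

Let $\theta$ be the fit on the first $r$ observations. The symmetries give

$$\mathrm E(U\Psi)=\frac{\|x_*\|}{p\binom n3^{1/2}}\ \mathrm E\sum_{j\ge1}\theta_j\Psi_j^{(r)}. \tag{21}$$

Put $G_j=r^{-1/2}\sum_{i\le r}x_{ij}\varepsilon_i$ and $P_j=r^{-1}\sum_{i\le r}x_{ij}^2\varepsilon_i^2$. Newton's identity gives

$$|6r^{-3/2}\Psi_j^{(r)}-G_j^3|\le3|G_j|P_j+2P_j^{3/2}.$$

Given the errors, the $G_j$ are independent $N(0,r^{-1}\sum_{i\le r}\varepsilon_i^2)$. Also $\mathrm E\max_j|P_j-1|^4\le Cp/r^2$. So the maximum over $j$ of the right side has expectation $O(\sqrt\ell)$.

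With probability tending to one, the following all hold: the sample is regular, $|\bar\varepsilon|\le r^{-1/3}$, $\max_j|G_j|\le\sqrt{3\ell}$, and at least $k=\lceil\sqrt r\rceil$ indices have $|G_j|\ge\sqrt{\ell/2}$. The last holds because the conditional mean number of such indices is $r^{3/4+o_p(1)}$.

On this event, compare the objective (2) at $\theta$ and at the feasible vector with entries $K\operatorname{sign}(G_j)/k$ on $k$ such indices. Using (R2) and (R3), we obtain

$$\sum_{j\ge1}\theta_jG_j\ge K\sqrt{\ell/2}-C .$$

The weights $|\theta_j|/K$ sum to one. Under them, the numbers $\operatorname{sign}(\theta_j)G_j/\sqrt{3\ell}\in[-1,1]$ have mean at least $6^{-1/2}-o(1)$. On $[-1,1]$ we have $t^3\ge(3t-1)/4$, and $6^{-1/2}>1/3$. Hence $\sum_j\theta_jG_j^3\ge c\ell^{3/2}$.

The complementary event contributes $o(\ell^{3/2})$ to the expectation, because $\max_j|G_j|^3$ has $L^2$ norm $O(\ell^{3/2})$. So the expectation on the right of (21) is at least $c(r\ell)^{3/2}$. With $p=r$ and $v_n^2\le C\ell$, we conclude that

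$$\mathrm E(T_n\Psi)\ge c\,r\ell/n\to c\,c_*>0 .$$

Take any subsequence along which $(T_n,\sqrt nL/v_n,\Psi)$ converges in law to $(T,L_\infty,\Psi_\infty)$. The first coordinate is bounded in $L^2$ and the other two in $L^4$. So all cross moments converge, as do the second moments of the last two coordinates. Thus $L_\infty$ and $\Psi_\infty$ are orthonormal, $\mathrm E(TL_\infty)=1$, and $\mathrm E(T\Psi_\infty)>0$. Bessel's inequality gives $\mathrm ET^2>1$, so $T$ is not standard normal. ∎

**Example 3.** Let $\theta$ be the fit on $r$ observations. Under $\beta^0=0$, exchangeability of the covariates and (6) give $\mathrm E\theta_1^2\le Cp^{-1}\sqrt{\ell/r}=o(1/r)$. Apply (11) with $t=r^{-1/2}$ and the Cauchy–Schwarz inequality. Under the stated $\beta^0$, this gives $\mathrm E\theta_1=o(r^{-1/2})$, so $\|\mathrm E\Delta\|\ge r^{-1/2}/2$.

By (13), the bias $|w_*^T\mathrm E\Delta|$ is at least of order $r^{-1/2}$ in $Q$-probability. Since $\pi_2=\dots=\pi_p$, we have $\Omega\le C\ell$, and Lemma 3.1 gives $v_n^2=O(\ell)$ in $Q$-probability. The squared standardized bias is therefore at least of order $n/(r\ell)\to\infty$. ∎
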